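# Time-Independent Flows Transport Smooth Densities Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based generative models move one distribution to another by integrating a velocity field for one unit of time. Moser's theorem provides a smooth field which does this, but the field depends on time. We ask whether that dependence is necessary. In dimension at least two, the time-independent fields previously available for general densities were only Borel measurable. We show that they can be taken smooth. The result holds on every connected manifold of dimension at least two when the densities differ on a compact set, and for all smooth positive probability densities on $\mathbb R^d$, $d\ge2$. It fails on the line. Our starting point is Milne and Nachman's description of a gradient-penalized critic by a time averaged momentum and a time averaged density. We construct the momentum first and then solve for the density; the velocity is their quotient. On a compact manifold the resulting flow is Riemannian gradient descent on a single critic, which is optimal for a gradient penalty sampled along its own descent paths.

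## 1 Introduction

Continuous normalizing flows [4, 12] produce a sample from a distribution $\nu=g\,dx$ by drawing a point from $\mu=f\,dx$ and solving $\dot x=b_t(x)$ for $0\le t\le1$. A suitable velocity exists by a theorem of Moser [15]. If $f,g$ are smooth positive probability densities on a compact connected manifold and $\operatorname{div}w=f-g$, one may take
$$b_t=\frac{w}{(1-t)f+tg}.\tag{1}$$

De Nitti and Fernández-Real [6] posed the problem of doing the same with a velocity that does not depend on $t$. The question also arises in generative modelling, where networks without a time input have been studied empirically [18]. In dimension $d\ge2$, the solution in [6] is a Borel field built separately on each optimal transport ray, with no regularity across rays. To our knowledge it has remained open whether general smooth densities can be joined by a smooth, or even locally Lipschitz, time-independent field. A typical transport map will not do, since time-one maps of flows are rare among diffeomorphisms [17].

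We approach the problem through an idea of Milne and Nachman [14]. They showed that the optimal critic of a Wasserstein GAN with gradient penalty encodes the time averaged momentum $w$ of a flow of mass. The critic and the momentum are related through a weight $\sigma$, the time average of an interpolation between $\mu$ and $\nu$. In their setting $\sigma$ is prescribed by the sampling scheme. We make it an unknown, and require that it come from the flow of $w/\sigma$ itself.

Our contributions are the following.

i. We prove that Moser's theorem holds with a smooth, compactly supported, time-independent field on every connected manifold of dimension $d\ge2$.

ii. On a compact manifold, we show that the field can be taken to be the negative Riemannian gradient of one critic, and that this critic solves a gradient penalty problem.

iii. On $\mathbb R^d$, $d\ge2$, we treat all smooth positive probability densities, with no condition on their tails.

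iv. We show that the restriction on the dimension cannot be dropped.

Section 2 recalls the facts about Beckmann flows that we use. The theorems are stated in Section 3 and compared with earlier work in Section 4. Section 5 gives the structure of the proofs, whose details are in Appendix A. Section 6 discusses the scope of the results.

## 2 Background on Beckmann flows

Manifolds are smooth and have no boundary unless we say otherwise. Densities are taken with respect to a smooth positive measure $dx$. In a chart we use Lebesgue measure instead, which multiplies $f,g,\sigma$ and $w$ by a common factor. We write $v\varphi=d\varphi(v)$ for the derivative of a function along a vector field.

A *Beckmann flow* [1] is a vector density $w$ satisfying
$$\operatorname{div}w=f-g.\tag{2}$$
Its *Moser map* is the time-one map of (1). The densities $(1-t)f+tg$ solve the continuity equation for (1). Hence, if all trajectories of (1) exist on $[0,1]$ both forwards and backwards, the Moser map is a diffeomorphism carrying $\mu$ to $\nu$ [5, 15].

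Let $b$ be a complete smooth vector field with flow $\Phi^b_t$, and let $\rho_t$ be the density of $(\Phi^b_t)_\#\mu$. Its time averaged density is
$$\sigma_b=\int_0^1\rho_t\,dt,$$
and its time averaged momentum is $\sigma_bb$. Integrating the continuity equation in time gives
$$\operatorname{div}(\sigma_bb)=f-\rho_1.\tag{3}$$
Thus $b$ carries $\mu$ to $\nu$ in unit time exactly when $\sigma_bb$ is a Beckmann flow.

In [14] the weight $\sigma$ is the corresponding average along segments joining independent samples of $\mu$ and $\nu$. The optimal momentum there is $-\lambda\sigma(|\nabla u|-1)_+\nabla u/|\nabla u|$, where $u$ is the optimal critic. In particular the momentum descends $u$, so that mass never circulates. This is the property that will let us solve for $\sigma$ one orbit at a time.

## 3 Main results

### 3.1 Definition of the problems

The autonomous transport problem is to
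$$\text{find a complete smooth vector field }b\text{ with }(\Phi_1^b)_\#\mu=\nu.\tag{AT}$$
Two pairs $(\mu,\nu)$ and $(\mu',\nu')$ are *equivalent* if one diffeomorphism carries $\mu$ to $\mu'$ and $\nu$ to $\nu'$. Such a diffeomorphism carries solutions of (AT) to solutions.

On a compact Riemannian manifold with a smooth positive weight $\sigma$, we also consider the zero-centred gradient penalty problem and its congested transport dual:
$$\sup_{\varphi\in H^1}\ \int\varphi\,(f-g)\,dx-\frac12\int|\nabla\varphi|^2\sigma\,dx,\tag{$GP_\sigma$}$$
$$\inf\Big\{\int\frac{|w|^2}{2\sigma}\,dx\ \Big|\ w\in L^2,\ \operatorname{div}w=f-g\Big\}.\tag{$BP_\sigma$}$$

### 3.2 Statement of the main results

**Theorem A.** *Let $M$ be a connected manifold of dimension $d\ge2$. Let $f,g$ be smooth positive densities such that $f-g$ has compact support and integral zero.*

1. *Problem (AT) has a smooth, compactly supported solution $b$.*
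2. *If $M$ is compact and $\mu\ne\nu$, one can take $b=-\nabla u$ for a Morse function $u$ and a smooth Riemannian metric.*
3. *In that case, for this metric and $\sigma=\sigma_b$, the function $u$ is the unique solution of $(GP_\sigma)$ up to constants, and $\sigma b$ is the unique solution of $(BP_\sigma)$.*

In Euclidean space the assumption on the support can be removed.

**Theorem B.**

1. *Let $\Omega\subset\mathbb R^d$ be open and convex, with $d\ge2$; the case $\Omega=\mathbb R^d$ is allowed. Then (AT) has a solution on $\Omega$ for any two smooth positive probability densities.*
2. *On $\mathbb R$ there are smooth positive probability densities, equal outside a compact set, which are not related by the time-one map of any $C^1$ vector field.*

## 4 Related work

Smooth transport by time-dependent fields is due to Moser [15], with extensions to noncompact manifolds [8] and to bounded domains [5]. The construction (1) is used in congested transport in [3]. Problem $(GP_\sigma)$ is the penalized form of the discrepancy in [16].

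The closest result is that of De Nitti and Fernández-Real [6]. On the line they realize the monotone map $T$ by solving $b\circ T=T'b$, and in higher dimensions they apply this on the rays of a Sudakov decomposition. They need much less regularity of the densities than we do, and their map is optimal. We give up optimality and obtain a smooth field.

Some generative models obtain autonomous dynamics by adding coordinates [7], or by also stopping at a hypersurface [19]. Problem (AT) allows neither. The method of [13] performs descent on a sequence of critics, whereas Theorem A uses one critic and an adapted metric.

Our proof borrows from dynamical systems. The obstruction behind Theorem B(2) is classical [11] and is known as the Mather invariant. Bonatti, Crovisier, Vago and Wilkinson [2] remove this invariant for north–south diffeomorphisms of spheres by spreading small perturbations over many fundamental domains, and we use that idea. However, such perturbations change the Jacobian, which in our problem is constrained by $f$ and $g$. Restoring the densities exactly (Lemma 8 and Proposition 9) is the main new step. It uses the familiar principle that a function and a volume form are classified by level set topology and enclosed volumes; see [10] for surfaces.

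## 5 Proof of the main theorems

We first construct a Beckmann flow $w$ which descends a critic. The condition that $w/\sigma$ generate the Moser map is then a linear equation for $\sigma$. Its solutions propagate along orbits, but generally become singular at critical points. We remove each singularity by a local change which replaces the pair by an equivalent one.

We assume $\mu\ne\nu$, since otherwise $b=0$ works. We call
$$h=\log(g/f)$$
the *log ratio* of the pair.

### 5.1 Linear models

Let $A$ be a matrix with no eigenvalue on the imaginary axis, let $L=e^A$, and let $\mathbf n\in\mathbb R^d\setminus\{0\}$. The *model* $(A,\mathbf n)$ is the pair
$$\mu=e^{\xi\cdot x}dx,\qquad \nu=L_\#\mu,\qquad\text{where }(L^{-\top}-I)\xi=\mathbf n.$$
Its log ratio is $-\operatorname{tr}A+\mathbf n\cdot x$. The field $Ax$ solves (AT) for this pair. Let $\sigma_A$ be its time averaged density and $w_A=\sigma_AAx$ its momentum.

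**Lemma 1.** *(a) If $d\ge2$, $dh(p)\ne0$ and $h(p)=-\operatorname{tr}A$, then the pair equals the model $(A,\mathbf n)$ in some chart centred at $p$. (b) The Moser map of $w_A$ equals $L$ near the origin.*

In a Morse chart for a function $u$ we write
$$x=(z,y)\in\mathbb R^k\times\mathbb R^{d-k},\qquad u=u(p)-|z|^2+|y|^2.$$
With $Jx=(-x_2,x_1,0,\dots,0)$, we use the models
$$\begin{aligned}
k\ge1:&\quad Ax=(\beta z,-\alpha y),&&\mathbf n=e_1+e_d,&&\alpha,\beta>0,\\
k=0:&\quad Ax=-\alpha x+\tfrac\pi2Jx,&&\mathbf n=e_1,&&0<\alpha<\tfrac12.
\end{aligned}\tag{4}$$
In each of them $\partial_1h=1$, and $du(Ax)<0$ for $x\neq0$.

### 5.2 A Beckmann flow which descends a critic

The first lemma brings $f-g$ close in $L^1$ to a convenient divergence. The second corrects the remaining error with little motion across the level sets of the critic.

**Lemma 2.** *Let $\rho_0,\rho_1$ be smooth integrable signed densities on a connected manifold of dimension at least two, with $\int\rho_0^\pm=\int\rho_1^\pm$. For every $\varepsilon>0$ there is a compactly supported diffeomorphism $\Psi$ with $\|\Psi_\#\rho_1-\rho_0\|_{L^1}<\varepsilon$.*

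**Lemma 3.** *(a) Let $Q=I\times Q'$ be an open box, and fix $\eta\in C_c^\infty(Q')$ of integral one. Every $\rho\in C_c^\infty(Q)$ of integral zero is the divergence of a field $X\in C_c^\infty(Q;\mathbb R^d)$ with*
$$X_1(x_1,x')=\eta(x')\int_{\{y_1<x_1\}}\rho(y)\,dy.$$
*(b) Let $u$ have no critical points on a connected manifold $O$, and let $E\subset O$ be compact. There are a compact set $E'\subset O$ and a constant $C$ with the following property. Every smooth $\rho$ of integral zero supported in $E$ is the divergence of a smooth $X$ supported in $E'$ with $|du(X)|\le C\|\rho\|_{L^1}$.*

**Proposition 4.** *Under the assumptions of Theorem A, and after passing to an equivalent pair, there are a compact connected submanifold $K$, possibly with boundary, and smooth $u,w$ vanishing outside $\operatorname{int}K$, such that:*

1. *$K=M$ if $M$ is compact, and $f=g$ near $M\setminus\operatorname{int}K$.*
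2. *In $\operatorname{int}K$, the function $u$ has finitely many critical points. They are nondegenerate and have distinct nonzero values.*
3. *$w$ satisfies (2), and $du(w)<0$ at all other points of $\operatorname{int}K$.*
4. *Each of these critical points with $u(p)<0$ has a Morse chart in which the pair is a model (4) and $w=w_A$. When $u(p)>0$, the same holds for the reversed data $(\nu,\mu,-u,-w)$.*

From now on, critical points and critical values are those in $\operatorname{int}K$. We take their charts small and disjoint.

### 5.3 The equation for the weight

Choose a smooth positive $\sigma_*$ which equals the model weight near each critical point and equals $f$ near $M\setminus\operatorname{int}K$. Put $v=w/\sigma_*$, and let $\Phi_t$ be its flow.

A *lag* is a smooth function $\tau>0$ with $v\tau<1$, equal to $1$ near $M\setminus\operatorname{int}K$. It determines a map $T$ by
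$$T^{-1}x=\Phi_{-\tau(x)}(x).\tag{5}$$

**Lemma 5.** *For every lag, (5) defines a diffeomorphism. The Moser map of $w$ is given by a lag which equals $1$ near every zero of $v$.*

We look for the weight in the form $\sigma=a\sigma_*$, so that $b=v/a$. The time-one map of $v/a$ is $T$ provided that
$$\int_{-\tau(x)}^0a(\Phi_tx)\,dt=1.\tag{6}$$
A *clock* on an invariant open set is a smooth positive solution of (6) there. Differentiating (6) along $v$ gives
$$a(x)=(1-v\tau(x))\,a(T^{-1}x).\tag{7}$$

**Lemma 6.** *Let $V$ be open. Suppose that each orbit meeting $V$ does so in a single time interval, which contains a segment from some $T^{-1}x$ to $x$. Then every smooth positive function on $V$ satisfying (6) on $V\cap TV$ extends uniquely to a clock on the union of these orbits.*

Write $W(c,c')$ for the union of the orbits that meet $\{c<u<c'\}$.

**Lemma 7.** *Let $c_-<0<c_+$ be the critical values nearest to zero, with $c_\pm=\pm\infty$ if there is none of that sign. The Moser map has a clock on $W(c_-,c_+)$.*

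### 5.4 Crossing a critical point

Along an orbit converging to a critical point, (7) makes the clock eventually periodic in time. It extends continuously to that point only if this periodic function is constant. We will damp the oscillation by changing the lag. This also changes $T_\#\mu$, and the next lemma repairs that change. Here $B_r$ denotes a centred ball in the chart.

**Lemma 8.** *Suppose $T_\#\mu=\nu$, and that in a chart the pair is a model (4) with $k<d$, and $T=L$ near the origin. For all sufficiently small $r$ the following holds. Let $T'$ be a diffeomorphism and $\mu'=f'dx$ a smooth positive density such that*

- *$T'^{-1}=T^{-1}$ and $f'=f$ outside $B_r$;*
- *$|\log(f'/f)|\le r^2$;*
- *the log ratio $h'$ of $(\mu',T'_\#\mu')$ satisfies $\partial_1h'\ge\frac12$ in the chart.*

*Then there is a smooth positive $\tilde\mu$ such that $(\tilde\mu,T'_\#\tilde\mu)$ is equivalent to $(\mu,\nu)$ by a diffeomorphism supported in the chart.*

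No upper bound on $\nabla h'$ is assumed. This matters, because damping at a small rate $\varepsilon$ produces gradients of size $\varepsilon/|y|$ at very small $|y|$.

**Proposition 9.** *Let $p$ be a critical point with $c=u(p)<0$, near which the data are still those of the model. Let $c''$ be the next lower critical value, or $-\infty$, and let $0<c'\le\infty$. Suppose $T_\#\mu=\nu$ and that there is a clock on $W(c,c')$. Then $v$, $\tau$ and the pair can be changed in the chart at $p$ so that:*

1. *The new pair is equivalent to the old one, and $T_\#\mu=\nu$ still holds.*
2. *$v$ has the same zeros, and $du(v)<0$ elsewhere.*
3. *There is a clock on $W(c'',c')$, which agrees with the old one near the critical points in $W(c,c')$.*
4. *Near $p$ we have $a=1$ and $v=(\beta z,-\alpha y)$.*

### 5.5 Proof of Theorem A

Begin with Proposition 4 and the clock from Lemma 7. Apply Proposition 9 at each negative critical value in decreasing order. This gives a clock on $W(-\infty,c_+)$.

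The reversed data $(\nu,\mu,-u,-v,T^{-1})$ have lag $\tau\circ T$ and the same clocks. Applying Proposition 9 to them at the remaining critical points gives a clock on all of $M$. The field $b=v/a$ is smooth and compactly supported, and it solves (AT) for a pair equivalent to the original one. This proves statement 1.

Suppose $M$ is compact. Near a critical point, $b=-\nabla u$ for the metric $\frac2\beta|dz|^2+\frac2\alpha|dy|^2$. Near any other point $du(b)<0$, so we can choose a metric with $b\perp\ker du$ and $|b|^2=-du(b)$. The condition $\langle b,\cdot\rangle=-du$ is affine in the metric, so a partition of unity proves statement 2.

By (3), $\int\varphi(f-g)\,dx=\int\langle\nabla\varphi,\nabla u\rangle\sigma\,dx$ for every $\varphi\in H^1$. The functionals in $(GP_\sigma)$ and $(BP_\sigma)$ therefore equal
$$\frac12\int|\nabla u|^2\sigma-\frac12\int|\nabla(\varphi-u)|^2\sigma
\qquad\text{and}\qquad
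\frac12\int|\nabla u|^2\sigma+\int\frac{|w+\sigma\nabla u|^2}{2\sigma}$$
on their admissible sets. This proves statement 3. ∎

### 5.6 Proof sketch for Theorem B

If $f-g$ has compact support, statement 1 follows from Theorem A. Otherwise the source of the flow can be placed at infinity. We then need only one critical point, and the clock propagates outwards from it with nothing to match. Statement 2 comes from two fixed points that determine incompatible fields. The full proof is in Appendix A.5.

## 6 Discussion and conclusion

### 6.1 Discussion

In dimension at least two, removing the time input from a flow model does not shrink the class of smooth positive densities that it can represent exactly. This is a statement about existence. We give no bounds on the derivatives of $b$, and the construction uses very small scales, so we draw no conclusion about how easily such a field can be learned.

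The metric in Theorem A(2) is part of the construction. We do not know whether it can be prescribed. We also do not treat smoothness up to the boundary of a domain when the densities differ there, or general noncompact manifolds when $f-g$ has noncompact support.

### 6.2 Conclusion

Moser's theorem holds with a smooth time-independent field in dimension $d\ge2$, and so does its analogue for arbitrary smooth positive probability densities on $\mathbb R^d$. The proof separates the velocity into a time averaged momentum and a time averaged density. The obstruction to smoothness is then confined to the critical points of a critic, where a second dimension gives enough freedom to remove it.

## References

[1] M. Beckmann. A continuous model of transportation. *Econometrica* 20, 1952.

[2] C. Bonatti, S. Crovisier, G. Vago and A. Wilkinson. Local density of diffeomorphisms with large centralizers. *Ann. Sci. Éc. Norm. Supér.* 41, 2008.

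[3] L. Brasco, G. Carlier and F. Santambrogio. Congested traffic dynamics, weak flows and very degenerate elliptic equations. *J. Math. Pures Appl.* 93, 2010.

[4] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

[5] B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.

[6] N. De Nitti and X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv preprint, 2024.

[7] E. Dupont, A. Doucet and Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.

[8] R. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. Amer. Math. Soc.* 255, 1979.

[9] M. Hirsch. *Differential Topology*. Springer, 1976.

[10] A. Izosimov, B. Khesin and M. Mousavi. Coadjoint orbits of symplectic diffeomorphisms of surfaces and ideal hydrodynamics. *Ann. Inst. Fourier* 66, 2016.

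[11] N. Kopell. Commuting diffeomorphisms. In *Global Analysis*, Proc. Sympos. Pure Math. 14, 1970.

[12] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[13] T. Milne, É. Bilocq and A. Nachman. Trust the critics: generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099.

[14] T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. arXiv:2109.00528.

[15] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.

[16] Y. Mroueh, C.-L. Li, T. Sercu, A. Raj and Y. Cheng. Sobolev GAN. *ICLR*, 2018.

[17] J. Palis. Vector fields generate few diffeomorphisms. *Bull. Amer. Math. Soc.* 80, 1974.

[18] Q. Sun, Z. Jiang, H. Zhao and K. He. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.

[19] Y. Xu, Z. Liu, M. Tegmark and T. Jaakkola. Poisson flow generative models. *NeurIPS*, 2022.

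## Appendix A. Proofs

### A.1 Proofs of results from Section 5.1

**Proof of Lemma 1.** (a) Complete $x_1=h-h(p)$ to coordinates centred at $p$. Then replace $x_2$ by $\int_0^{x_2}f(x_1,s,x_3,\dots)\,ds$. In the new coordinates the pair is $(dx,\,e^{h(p)+x_1}dx)$. The model has the same normal form at the origin, which proves (a).

(b) Along a nonconstant orbit use coordinates $(s,\omega)\mapsto e^{sA}\omega$, with $\omega$ in a transversal. Take densities with respect to $ds\,d\omega$, suppress $\omega$, and let $\partial_sF=f$. Then
$$g(s)=f(s-1),\qquad w_A=\big(F(s)-F(s-1)\big)\,\partial_s.$$
It follows that $(1-t)F(s)+tF(s-1)$ is constant along trajectories of (1). The endpoints of a trajectory therefore satisfy $F(s_1-1)=F(s_0)$, so $s_1=s_0+1$. ∎

### A.2 Proofs of results from Section 5.2

We use the disc theorem [9, Chapter 8, Section 3] in the following form. Let $O$ be a connected $d$-manifold with $d\ge2$. Let $(\iota_j)$ and $(\iota'_j)$, $1\le j\le n$, be two families of embeddings of the closed $d$-ball, each family having disjoint images. If $O$ is orientable, assume that $\iota_j$ and $\iota_j'$ induce the same orientation. Then some compactly supported diffeomorphism $\Psi$ satisfies $\Psi\circ\iota_j=\iota'_j$ for all $j$.

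**Proof of Lemma 2.** Let $m^\pm=\int\rho_i^\pm$ and $\delta>0$. Fix a smooth convex body $D\subset(0,1)^d$ of volume greater than $1-\delta$.

Up to arbitrarily small mass, each set $\{\pm\rho_i>0\}$ is a finite disjoint union of chart domains in which $|\rho_i|$ is Lebesgue measure. We orient these charts consistently if the manifold is orientable. For a small mesh $s$, the charts contain at least $\lfloor(1-\delta)m^\pm/s^d\rfloor$ grid cubes. Place a translate of $sD$ in exactly that many cubes.

The disc theorem gives $\Psi$ matching the bodies for $\rho_1$ with those of the same sign for $\rho_0$, by translations in these charts. Thus $\Psi_\#\rho_1=\rho_0$ on the target bodies. Each density has mass at most $2\delta(m^++m^-)+2s^d$ outside its bodies. Taking $\delta$ and $s$ small proves the lemma. ∎

**Proof of Lemma 3.** (a) The function $\rho-\partial_1X_1$ has compact support and integral zero on each slice $\{x_1=\text{const}\}$. Apply the same formula in the variables $x_2,\dots,x_d$, with $x_1$ as a parameter, and continue. In the last variable take the primitive.

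(b) Cover $E$ by finitely many relatively compact coordinate boxes in which $x_1=u$, chosen to have connected union. Split $\rho$ by a partition of unity. Transfer the integrals of the pieces along a spanning tree of the cover, using fixed bumps in the overlaps. This gives $\rho=\sum\rho_j$, where $\rho_j$ is supported in one box, has integral zero, and satisfies $\|\rho_j\|_{L^1}\le C\|\rho\|_{L^1}$. Apply (a) to each piece. Only the first component contributes to $du(X)$, which gives the bound. ∎

**Proof of Proposition 4.**

*Step 1: the boundary.* If $M$ is compact, put $K=M$ and omit this step. Otherwise choose a compact connected $d$-dimensional submanifold $K$ with smooth boundary whose interior contains $\operatorname{supp}(f-g)$.

On each component $S$ of $\partial K$ we construct a function $\psi$ and a field $Z$ with
$$\psi\operatorname{div}Z-Z\psi>0.\tag{8}$$
Take a chart of $S$ containing the closed unit ball, and a reference measure that is Lebesgue measure near that ball. Choose $\psi_0$ of integral zero which is positive in the open ball, negative outside the closed ball, and equal to $1-|y|^2$ near the sphere. Near the closed ball set
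$$Z(y)=y\int_0^1\psi_0(ty)\,t^{d-2}dt.$$
Then $\operatorname{div}Z=\psi_0$ there, and $Z\psi_0<0$ on the sphere. Extend $Z$ to $S$. The error in its divergence has integral zero and compact support in the connected complement of the ball, so it can be corrected there.

Now put $\psi=\Theta(\psi_0)$, where $\Theta$ is smooth, odd and nondecreasing, $\Theta'(0)>0$, and $\Theta'$ is supported close to $0$. Both $\psi\psi_0$ and $-Z\psi$ are nonnegative. The first is positive off the sphere and the second is positive on it, so (8) holds.

In a collar $\partial K\times[0,1)$, with coordinates $(y,s)$ and the product measure, put $\lambda(s)=e^{-1/s}$ and
$$u=\lambda\psi,\qquad w_*=\lambda'Z-\lambda(\operatorname{div}Z)\,\partial_s.$$
Both extend smoothly by zero outside $K$. We have $\operatorname{div}w_*=0$, and (8) gives $du(w_*)<0$ for $s>0$.

*Step 2: the critical points.* Extend $u$ from a smaller collar to a Morse function on $\operatorname{int}K$ with distinct nonzero critical values. If $K=M$, take any such function.

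The range of $h$ contains a neighbourhood of zero. By Sard's theorem, $h$ has infinitely many regular points with values in $(0,1)$, and infinitely many with values in $(-1,0)$. Assign distinct such points to the critical points of $u$, with $h>0$ for local minima and $h<0$ for local maxima. At each of them the constants in (4) can be chosen to satisfy the trace condition of Lemma 1, using the reversed pair when $u(p)>0$.

Apply the disc theorem in $\operatorname{int}K$ to move small balls of the resulting model charts onto the Morse charts. We reflect a Morse chart if orientation requires it. The pair now has the required form near each critical point.

*Step 3: the flow.* By a partition of unity, extend $w_*$ so that it equals the model flow near each critical point and $du(w_*)<0$ elsewhere in $\operatorname{int}K$. Consider smooth positive functions $\theta$ that equal $1$ near the critical points and are constant near $\partial K$.

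The norm $\|\operatorname{div}(\theta w_*)\|_{L^1}$ can be made arbitrarily large by letting $\theta$ oscillate. It can also be made arbitrarily small. Indeed, let $\theta$ fall from $1$ to $\delta$ within balls of radius $r$ about the critical points. Since $|w_*|\le C|x|$ there, the norm is $O(\delta+r^d)$. The admissible $\theta$ form a convex set, so some $w_0=\theta w_*$ satisfies
$$\|\operatorname{div}w_0\|_{L^1}=\|f-g\|_{L^1}.$$

Remove from $\operatorname{int}K$ a thin closed collar and small closed balls about the critical points, near all of which $\operatorname{div}w_0=f-g$. Call the remaining connected open set $O$. Both densities have total integral zero, so they have equal positive masses and equal negative masses in $O$.

By Lemma 2, a diffeomorphism supported in $O$ makes $\rho=f-g-\operatorname{div}w_0$ as small as we wish in $L^1$, with $w_0$ held fixed. Apply Lemma 3(b) with $E=\overline O$, in $\operatorname{int}K$ minus the critical points, and put $w=w_0+X$. Since $du(w_0)$ has a negative maximum on $E'$, we have $du(w)<0$ there once $\|\rho\|_{L^1}$ is small. Outside $E'$ we have $w=w_0$. ∎

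### A.3 Proofs of results from Section 5.3

**Proof of Lemma 5.** The differential of the right side of (5) is $D\Phi_{-\tau}(I-v\otimes d\tau)$, which is invertible because $v\tau<1$. On each nonconstant orbit the map acts by $t\mapsto t-\tau(\Phi_tx)$. This is an increasing bijection, since $\tau$ is bounded. Zeros of $v$ are fixed, so the map is a diffeomorphism.

The trajectory of (1) from $x$ is $\Phi_{s(t)}x$, where
$$\dot s=\frac{\sigma_*}{(1-t)f+tg}(\Phi_sx),\qquad s(0)=0.$$
The time-one map of this scalar equation has positive displacement and positive derivative, and it depends smoothly on $x$. Hence the Moser map has the form (5) with $\tau>0$ and $v\tau<1$. Near the critical points $\tau=1$ by Lemma 1(b). Near $M\setminus\operatorname{int}K$ we have $\tau=1$ because $\sigma_*=f=g$. ∎

**Proof of Lemma 6.** Equation (7) says that the form $a\,dt$ on an orbit is invariant under $T$. Since $\tau$ is bounded below, each point on an orbit meeting $V$ has an iterate in $V$. On $T^{-j}V$, define $a\,dt$ as the pullback by $T^j$ of the given form.

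The iterates of a point that lie in $V$ are consecutive, so these definitions agree by (7). The resulting function is smooth and positive and satisfies (7). The left side of (6) is therefore constant on each orbit, and it equals $1$ at some point of that orbit. Uniqueness follows from (7). ∎

**Proof of Lemma 7.** Put $W=W(c_-,c_+)$ and $\Sigma=\{u=0\}\cap\operatorname{int}K$. The orbits through $\Sigma$ form an open set $W'\cong\mathbb R\times\Sigma$, on which $T(t,y)=(T_y(t),y)$. Choose a nonnegative $\lambda\in C_c^\infty(\mathbb R)$ of integral one which is positive on $[0,\max\tau]$. The locally finite sum
$$a_1(t,y)=\sum_{j\in\mathbb Z}\lambda(T_y^j(t))\,\partial_tT_y^j(t)$$
is a clock on $W'$.

The limits of $u$ along any orbit are critical values or zero. If $K=M$ they are critical values, so $W=W'$ and we are done. In general, $u$ tends to zero at an end of every orbit in $W\setminus W'$.

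For compact $\Sigma_1\subset\Sigma$, the union $E$ of the orbits through $\Sigma_1$ is closed in $W$. To see this, suppose $\Phi_{t_n}y_n\to x$ with $y_n\to y\in\Sigma_1$. If $t_n\to+\infty$, monotonicity gives
$$u(\Phi_tx)\le\inf_su(\Phi_sy)\le c_-\quad\text{for every }t,$$
so $x\notin W$. The case $t_n\to-\infty$ is symmetric.

Let $N$ be the interior of $\{\tau=1\}$. Choose $\Sigma_1$ to be a compact neighbourhood in $\Sigma$ of $\{u=0\}\setminus N$. Then $N\cup\operatorname{int}E$ contains $\{u=0\}$ and has compact complement. For small $\delta$ we therefore have
$$V:=\{|u|<\delta\}\setminus E\subset N\cap W.$$
Since $v=0$ on $\partial K$, we may enlarge $\Sigma_1$ so that points of $\Sigma\setminus\Sigma_1$ stay in $\{|u|<\delta\}$ for $|t|\le1$. Lemma 6 now extends the function $1$ on $V$ to a clock $a_2$ on $W\setminus E$.

Take $\theta\in C_c^\infty(\Sigma;[0,1])$ equal to $1$ near $\Sigma_1$. Extend it to be constant on orbits in $W'$ and zero on $W\setminus W'$. The extension is smooth, by the closedness proved above applied to $\operatorname{supp}\theta$. Then $\theta a_1+(1-\theta)a_2$ is a clock on $W$. ∎

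### A.4 Proofs of results from Section 5.4

**Proof of Lemma 8.** Write $x'=(x_2,\dots,x_d)$ and $h_0=h(0)$. Fix a small open box $Q$ about the origin in the affine coordinates $(h,x')$, such that $T^{\pm1}=L^{\pm1}$ on $Q$.

In the models (4) with $k<d$, the differentials of $h$ and $h\circ L$ are independent. We may therefore complete
$$s=h,\qquad t=h+h\circ L$$
to affine coordinates $(s,t,\omega)$, with $\omega$ absent when $d=2$. Choose $x_*\ne0$ close to the origin with $h(x_*)=h_0$. Let $D$ be a box about $x_*$ in these coordinates, so small that $\overline D$ and $L\overline D$ are disjoint subsets of $Q\setminus\{0\}$. These choices, and the constants below, do not depend on $r$, $T'$ or $f'$.

*Step 1: the mass.* Take a cutoff $\zeta_r$ equal to $1$ on $B_r\cup L^{-1}B_r$, supported in $B_{Cr}$, with $|\nabla\zeta_r|\le C/r$. By the intermediate value theorem there is $|\lambda|\le r^2$ such that $e^{\lambda\zeta_r}\mu'$ and $\mu$ give $Q$ the same mass. Replace $\mu'$ by this measure, and put $\nu'=T'_\#\mu'$.

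The log ratio changes by $\lambda(\zeta_r\circ T'^{-1}-\zeta_r)$. This vanishes on $B_r$, since $T'^{-1}B_r=L^{-1}B_r$, and it has gradient $O(r)$ elsewhere. So now $\partial_1h'\ge\frac13$, the two pairs agree outside $B_{Cr}$, and
$$\mu'(Q)=\mu(Q),\qquad\nu'(Q)=\nu(Q).$$

*Step 2: the distribution of the log ratio.* On each segment of $Q$ parallel to $e_1$, the function $h'$ increases and agrees with $h$ near the ends. The measure $h'_\#(\nu'|_Q)$ therefore has the smooth density
$$s\longmapsto\int\frac{e^{s}f'}{\partial_1h'}\bigg|_{h'=s}dx'.$$
Let $\Delta$ be the density of $h_\#(\nu|_Q)-h'_\#(\nu'|_Q)$. The integrand above is uniformly bounded, and it agrees with the one for the original pair unless $|x'|\le Cr$. By monotonicity along segments, it also agrees unless $|s-h_0|\le Cr$. Thus $\Delta$ is supported in $\{|s-h_0|\le Cr\}$, and $|\Delta|\le Cr^{d-1}$.

The two mass identities give $\int\Delta\,ds=\int e^{-s}\Delta\,ds=0$. Hence $q(s)=\int_{-\infty}^s\Delta$ is supported in the same interval, and
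$$\|q\|_{C^1}\le Cr^{d-1},\qquad\int e^{-s}q(s)\,ds=0.\tag{9}$$

*Step 3: correcting the distribution.* Fix a bump $\eta$ of integral one, supported close to $(h(Lx_*),\omega(x_*))$, and put
$$\Gamma(s,t,\omega)=q(s)\,\eta(t-s,\omega).$$
For small $r$, the support of $\Gamma$ lies in $D$, and $D\cup LD$ misses $B_{Cr}$. Write $\nu=\partial_sN\,ds\,dt\,d\omega$ on $D$, and define $\tilde h$ there by
$$(N+\Gamma)(\tilde h,t,\omega)=N(s,t,\omega).$$
Since $d\ge2$, (9) shows that $\tilde h$ is well defined and smooth for small $r$, and that $\|\tilde h-h\|_{C^1(D)}\to0$ as $r\to0$. Also $\tilde h=h$ outside the support of $\Gamma$. By a change of variables, every smooth $H$ satisfies
$$\int_D\big(H(\tilde h,t)-H(h,t)\big)d\nu=\int H\,\partial_s\Gamma=-\int\Gamma\,\partial_sH.\tag{10}$$

Set $\tilde\mu=e^{-\tilde h}\nu$ on $D$ and $\tilde\mu=\mu'$ elsewhere. Put $\tilde\nu=T'_\#\tilde\mu$, and let $\tilde h$ now denote the log ratio of this pair everywhere. The pair has changed only on $D$ and $LD$. For a test function $\varphi$, we compute the change from $\int\varphi(h')\,d\nu'$ to $\int\varphi(\tilde h)\,d\tilde\nu$ on each set.

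On $D$ we have $\tilde\nu=\nu$. By (10), the change is
$$-\int\varphi'q\,ds=\int\varphi\Delta\,ds.$$
On $LD$, the new pair pulls back under $L$ to $(e^{-t}\nu,\,e^{-\tilde h}\nu)$ on $D$, with log ratio $t-\tilde h$. Apply (10) with $H(s,t)=e^{-s}\varphi(t-s)$, and substitute $\varsigma=t-s$. The change is
$$\int e^{-s}q(s)\,ds\ \int(\varphi+\varphi')(\varsigma)\,\eta(\varsigma,\omega)\,d\varsigma\,d\omega,$$
which vanishes by (9). We conclude that
$$\tilde h_\#(\tilde\nu|_Q)=h_\#(\nu|_Q).\tag{11}$$
The changes on $D\cup LD$ are small in $C^1$, so $\partial_1\tilde h>0$ throughout $Q$.

*Step 4: equivalence.* The map $\Psi_1(x)=(x_1+\tilde h(x)-h(x),\,x')$ is a compactly supported diffeomorphism of $Q$, and $h\circ\Psi_1=\tilde h$. By (11), the density of $(\Psi_1)_\#\tilde\nu-\nu$ has integral zero on each level set of $h$ in $Q$.

By Lemma 3(a), this density is the divergence of a compactly supported field tangent to those level sets. The Moser map $\Psi_2$ of that field preserves $h$ and carries $(\Psi_1)_\#\tilde\nu$ to $\nu$. Then $\Psi_2\Psi_1$ carries $\tilde\nu$ to $\nu$ and $\tilde h$ to $h$. It therefore also carries $\tilde\mu=e^{-\tilde h}\tilde\nu$ to $\mu$. ∎

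**Proof of Proposition 9.** Write $W=W(c,c')$. The set $W(c'',c')$ is the disjoint union of $W$ and the unstable manifold of $p$. If $p$ is a local maximum, that manifold is open, and Lemma 6 extends the function $1$ from a small ball about $p$ to a clock on it. No change is needed in that case, so assume $k<d$.

*Step 1: damping the oscillation.* For small fixed $R$, the set $\mathcal R=\{|z|\le R,\ 0<|y|\le R\}$ lies in $W$, because its backward orbits reach $\{u>c\}$. We may also assume that the model is valid and $\tau=1$ on $\Phi_t\mathcal R$ for $|t|\le3$. Define
$$P=\int_{-1}^0(1+t)\,(a-1)\circ\Phi_t\,dt.$$
By (6) and (7), on $\mathcal R$ we have
$$a\circ L^{-1}=a,\qquad P\circ L^{-1}=P,\qquad vP=a-1.$$

We call $(z,\log|y|,y/|y|)$ the *logarithmic coordinates*. In them the maps $L^{-j}$, $j\ge0$, have uniformly bounded derivatives, and they bring every point of $\mathcal R$ into a fixed compact subset of $W$. Hence $a$, $1/a$ and $P$ are bounded on $\mathcal R$, together with all their derivatives in logarithmic coordinates.

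Let $N(y)$ be smooth and positive for $y\neq0$, and homogeneous of degree one. It will be specified below. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
$$\chi=\eta(\varepsilon\log N(y)),\qquad a_\varepsilon=1+v(\chi P)=1-\chi+\chi a+P\,v\chi.$$
For small $\varepsilon$, the function $a_\varepsilon$ has a positive lower bound independent of $\varepsilon$. It equals $a$ for $|y|\ge Ce^{-1/\varepsilon}$, and it equals $1$ near $y=0$.

Near $p$, define $\tau_\varepsilon$ by (6) with $a_\varepsilon$ in place of $a$, that is,
$$\tau_\varepsilon+(\chi P)(x)-(\chi P)(\Phi_{-\tau_\varepsilon}x)=1.$$
The derivative of the left side with respect to $\tau_\varepsilon$ is $a_\varepsilon(\Phi_{-\tau_\varepsilon}x)$. Its value at $\tau_\varepsilon=1$ is $1+(\chi-\chi\circ L^{-1})P$. The implicit function theorem gives
$$\|\tau_\varepsilon-1\|_{C^2}\le C\varepsilon\ \text{ in logarithmic coordinates},\qquad \tau_\varepsilon=1\ \text{ wherever }\chi=\chi\circ L^{-1}.\tag{12}$$

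*Step 2: the new lag and its clock.* Fix $r\ll R$ small enough for Lemma 8, and so that $(c,c+r^2]$ contains neither zero nor a critical value. Let $\zeta$ be a cutoff equal to $1$ on the ball of radius $\frac14$ and supported in the ball of radius $\frac12$. In $B_r$ replace $\tau$ by
$$\tau'=1+\zeta(z/r)(\tau_\varepsilon-1),$$
omitting the cutoff if $k=0$. For small $\varepsilon$ this is a lag, and $\tau'-\tau$ has compact support in $B_r$. Let $T'$ be the corresponding diffeomorphism.

Every orbit in $W$ meets the backward invariant set $V=W\cap\{u>c+r^2\}$, on which $\tau'=\tau$. By Lemma 6, $a|_V$ extends to a clock $a'$ for $T'$ on $W$.

Consider the backward orbit of a point with $|z|<r/4$ and $0<|y|<r/4$. It stays in $\{|z|<r/4\}$ until $|y|=2r$, by which time it lies in $V$. On this half-orbit, the function equal to $a_\varepsilon$ up to that time and to $a$ further back satisfies (6) for $\tau'$. By (7) it equals $a'$. Hence $a'=1$ on $U\cap W$ for some neighbourhood $U$ of $p$.

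The set $U\cap W$ is dense in $U$. Iterating (7) therefore extends $a'$ smoothly and positively to every $T'^jU$, $j\ge0$. These sets cover the unstable manifold of $p$, so we obtain a clock on $W(c'',c')$.

It remains to choose $f'$ so that Lemma 8 applies. Its conclusion gives statement 1 without changing $T'$. Formula (5) shows that the log ratio of $(\mu',T'_\#\mu')$ near $p$ is
$$h'(x)=\log f'(e^{-\tau'(x)A}x)-\log f'(x)-\tau'(x)\operatorname{tr}A+\log(1-v\tau'(x)).\tag{13}$$

*Step 3: saddles.* Suppose $k\ge1$. Take $N(y)=|y|$ and $f'=f$. Here $\partial_1=\partial_{z_1}$ is a derivative in the logarithmic coordinates. By (12) and (13), $\partial_1h'=1+O(\varepsilon)$, with a constant depending on $r$. Lemma 8 applies for small $\varepsilon$, which completes this case.

*Step 4: minima.* Suppose $k=0$, so that $y=x$. Write $x'=(x_2,\dots,x_d)$, and let
$$\mathcal C=\{|x'|<|x|/2\}$$
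be the double cone about the $x_1$-axis. Then $L^{-1}\mathcal C$ is the corresponding cone about the $x_2$-axis, and the closures of the two cones meet only at $0$.

Choose $N=|x|$ on $\mathcal C$ and $N=e^{-\alpha}|x|$ on $L^{-1}\mathcal C$. Then $\chi\circ L^{-1}=\chi$ on $\mathcal C$. By (12), there is $s>0$, depending on $\varepsilon$, such that $\tau'-1$ is supported in
$$S=\{x\notin\mathcal C:\ s\le|x|\le Ce^{-1/\varepsilon}\}.$$

We now choose $f'$ to make the log ratio steep on $S$. Put $s_1=e^{-\alpha}s$ and
$$\gamma=(|x|^2+s^2)^{-1/2},\qquad\gamma_1=(|x|^2+s_1^2)^{-1/2},\qquad G=-(x_1+x_2)\gamma.$$
Then $G\circ L^{-1}=(x_1-x_2)\gamma_1$, and so
$$\partial_1(G\circ L^{-1}-G)=\gamma_1^3(|x'|^2+s_1^2)+\gamma^3(|x'|^2+s^2)+x_1x_2(\gamma_1^3-\gamma^3).$$
Since $\alpha<\frac12$,
$$0\le\gamma_1^3-\gamma^3\le\tfrac32(e^{2\alpha}-1)s_1^2\gamma_1^5\le3s_1^2\gamma_1^5.$$
Moreover $|x_1|s_1\le\frac12\gamma_1^{-2}$ and $|x_2|s_1\le\frac12(|x'|^2+s_1^2)$. The third term is therefore at most three quarters of the first in absolute value. It follows that
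$$\partial_1(G\circ L^{-1}-G)\ \ge\ \gamma^3|x'|^2\ \ge\ \frac{\mathbf 1_S(x)}{12|x|}\qquad(x\neq0).\tag{14}$$

Set $\ell=\frac12r^2\zeta(x/r)G$ and $f'=e^\ell f$. Then $|\ell|\le r^2/\sqrt2$. The derivatives of $\log f'$ in logarithmic coordinates are bounded independently of $s$. By (12) and (13),
$$h'=h+(\ell\circ L^{-1}-\ell)+\mathcal E,\qquad|\nabla\mathcal E|\le C\varepsilon\,\frac{\mathbf 1_S}{|x|}.$$
The ball $\{|x|<e^{-\alpha}r/4\}$ contains $S$ for small $\varepsilon$. On this ball, (14) gives
$$\partial_1h'\ge1+\Big(\frac{r^2}{24}-C\varepsilon\Big)\frac{\mathbf 1_S}{|x|}\ge1$$
once $\varepsilon$ is small in terms of $r$. Outside this ball, $\partial_1h'\ge1-Cr\ge\frac34$, provided $r$ was chosen small. The hypotheses of Lemma 8 thus hold with room to spare.

*Step 5: removing the rotation.* Before applying the lemma at a minimum, we make one more change in order to obtain statement 4. Near the origin we now have $a'=\tau'=1$. For $\theta\in[0,1]$ put
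$$A_\theta=-\alpha I+\tfrac\pi2\theta J,\qquad L_\theta=e^{A_\theta},\qquad\xi_\theta=(L_\theta^{-\top}-I)^{-1}\nabla h'(0).$$
By (13), $\xi_1=\nabla\log f'(0)$. Let $\theta(x)=\eta(\delta\log|x|)$, with $\delta$ much smaller than $\varepsilon$. Replace $v$ by $A_{\theta(x)}x$, keep the lag and the clock, and replace $f'$ by
$$f''(x)=f'(x)\exp\big((\xi_{\theta(x)}-\xi_1)\cdot x\big).$$
These changes take place in the ball $\{|x|\le e^{-1/\delta}\}$, and (6) remains true.

On this ball the new field has divergence $-d\alpha$, and its time $-1$ map is
$$x\longmapsto L_{\bar\theta(x)}^{-1}x,\qquad\bar\theta(x)=\int_0^1\theta(e^{\alpha t}x)\,dt.$$
The differential of this map is $L_{\theta(x)}^{-1}+O(\delta)$. As $\delta\to0$, the gradient of $\log f''$ is $\xi_{\theta(x)}+o(1)$ both at $x$ and at its image, uniformly on the ball. The new log ratio therefore satisfies
$$\nabla h''(x)=(L_{\theta(x)}^{-\top}-I)\xi_{\theta(x)}+o(1)=\nabla h'(0)+o(1)$$
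on the ball, and it is unchanged outside. Also $\sup|\log(f''/f')|\to0$.

Since $\partial_1h'(0)\ge1$, Lemma 8 applies for small $\delta$. The new field still descends $u$, and it equals $-\alpha x$ near the origin. ∎

### A.5 Proof of Theorem B

**Statement 1.** An open convex set is diffeomorphic to $\mathbb R^d$, so take $\Omega=\mathbb R^d$. By Theorem A we may assume that $f-g$ has unbounded support. After exchanging $\mu$ and $\nu$ if necessary, which replaces $b$ by $-b$, the set $\{f>g\}$ is unbounded. Define
$$F(r)=\int_{|x|>r}(f-g)\,dx.$$

*Step 1: an equivalent pair with $F>0$.* Choose a regular point of $h$ at which $h>0$. By Lemma 1 and the disc theorem, we may assume that near the origin the pair is a model with $A=-\alpha I$, $\alpha>0$. Then $F>0$ on some interval $(0,r_0]$.

Given $R\ge r_0$, let $m=\int_{|x|>R}(f-g)^+$, which is positive. Choose $r>R$ with $\int_{|x|>r}|f-g|<m/4$. Apply Lemma 2 in the shell $\{R<|x|<r+1\}$. Take a target density whose negative part lies in $\{|x|<r\}$ and whose positive part lies in $\{|x|>r\}$, and an error less than $m/4$. Afterwards $F(r)>0$.

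Start with $R=r_0$, and repeat with $r+1$ in place of $R$. We obtain radii $r_j\uparrow\infty$ with $F(r_j)>0$.

Next apply Lemma 2 in each shell $\{r_j<|x|<r_{j+1}\}$. Take a target whose negative part lies inside the middle sphere and whose positive part lies outside it. If the error is $\varepsilon_j$, then
$$F\ge\min\{F(r_j),F(r_{j+1})\}-\varepsilon_j\quad\text{on }[r_j,r_{j+1}],$$
which is positive for small $\varepsilon_j$. In each of the two rounds the supports are disjoint and locally finite, so the resulting pair is equivalent to the original one.

*Step 2: the flow.* Let $m(r)$ be the integral of $f$ over the sphere of radius $r$. Choose a smooth field $-\theta(x)x$, with $\theta>0$, which equals $w_A$ near the origin and has $\theta=f$ for large $|x|$. Multiply it by the function of $|x|$ that makes its inward flux through each sphere equal to $F(r)$. This factor is $1$ near the origin. The resulting field $w_0$ satisfies $|w_0|=F(r)f/m(r)$ for large $r=|x|$.

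The function $f-g-\operatorname{div}w_0$ vanishes near the origin and has mean zero on every sphere. Solving Poisson's equation on each sphere, we write it as the divergence of a smooth tangential field that vanishes near the origin. Adding this field to $w_0$ gives a Beckmann flow $w$.

Along (1) the radius decreases, so forward trajectories exist on $[0,1]$. For large $r$ and $t<1$,
$$|\dot r|\le\frac{F(r)}{(1-t)m(r)}\le\frac{\mu(|x|>r)}{(1-t)m(r)},
\qquad\text{and so}\qquad
\Big|\frac{d}{dt}\log\mu(|x|>r(t))\Big|\le\frac1{1-t}.$$
A backward trajectory starting at $t=1$ exists for a short time by local existence. After that, this bound prevents it from escaping to infinity. The Moser map $T$ is therefore a diffeomorphism with $T_\#\mu=\nu$.

*Step 3: the field.* We have $|Tx|<|x|$ for $x\ne0$, and $Tx=e^{-\alpha}x$ near the origin by Lemma 1(b). Hence the iterates of $T$ eventually map any compact set into that neighbourhood. The sequence $e^{j\alpha}T^j$ is thus eventually constant on each compact set.

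Its limit $H$ is an injective local diffeomorphism with $H\circ T=e^{-\alpha}H$. The image of $H$ contains a neighbourhood of the origin and is invariant under dilation by $e^\alpha$, so $H$ is onto. The pullback of the field $-\alpha x$ by $H$ is smooth and complete, and its time-one map is $T$.

**Statement 2.** Choose $b_0\in C_c^\infty(\mathbb R)$ which is positive on $(0,1)$, equals $x$ near $0$, and equals $1-x$ near $1$. Let $T_0$ be its time-one map and fix $x_0\in(0,1)$. Let $S\ne\mathrm{id}$ be a diffeomorphism supported in $(x_0,T_0x_0)$. Put $T=T_0\circ S$, let $\mu$ be the standard Gaussian measure, and let $\nu=T_\#\mu$.

Suppose that a $C^1$ field $b$ carries $\mu$ to $\nu$ in unit time. Its time-one map is increasing, so it equals $T$, and $b\circ T=T'b$.

Near $0$ this reads $b(ex)=e\,b(x)$. Differentiability at $0$ forces $b(x)=b'(0)x$, and $T'(0)=e$ gives $b'(0)=1$. Thus $b=b_0$ near $0$, and in the same way $b=b_0$ near $1$.

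Propagating forwards from $0$ gives $b=b_0$ on $(0,T_0x_0]$. Propagating backwards from $1$ gives $b=b_0$ on $[T_0x_0,1)$. Hence $T=T_0$ on $(0,1)$, which contradicts the choice of $S$. ∎
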